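# THE EXACT PARETO SUM RULE FOR CONVEX SET-VALUED MAPPINGS: ALMOST EVERYWHERE VALIDITY UP TO FOUR OBJECTIVES, AND COUNTEREXAMPLES FROM FIVE ON

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be a cone-convex set-valued mapping from a separable Banach space into $\mathbb R^m$, ordered by a closed pointed convex cone with nonempty interior, and assume that $F$ is connected at some point. At interior points of its domain, we characterize when $F$ obeys an exact sum rule for the weak Pareto subdifferential. The same condition gives the proper sum rule and a chain rule. For almost every $x$, the condition holds at all Pareto points of $F(x)$ outside a set of zero $(m-4)$-dimensional Hausdorff measure, and at all of them if $m\le4$. For every $m\ge5$ and every such cone, we construct a mapping for which it fails above every $x$, on a set of dimension at least $m-4$. As an application, we consider convex programs with a finite-dimensional right-hand side and at most five objectives. For almost every right-hand side, each Pareto solution has one operator multiplier that serves all its supporting weights. The number five is sharp.

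**Keywords.** Morse–Sard theorem; Operator multipliers; Pareto subdifferential; Regular subdifferentiability; Set-valued convex mappings.

## 1. INTRODUCTION

The starting point of this paper is the work of Laghdir and Echchaabaoui [1], which carries the calculus of El Maghri and Laghdir [2] over to set-valued mappings. For convex mappings $G,F:X\rightrightarrows Y$ satisfying a qualification condition, they proved that
$$\partial^\sigma(G+F)(\bar x,\bar u+\bar y)=\partial^\sigma G(\bar x,\bar u)+\partial^sF(\bar x,\bar y),\tag{1.1}$$
provided that $F$ is $\sigma$-regular subdifferentiable at $(\bar x,\bar y)$. Here $\partial^\sigma$, $\sigma\in\{p,w\}$, is the proper or weak Pareto subdifferential, and $\partial^s$ is the strong subdifferential. Earlier, Lin [3] and Taa [4] had obtained, without regularity, the inclusion
$$\partial^w(G+F)(\bar x,\bar u+\bar y)\subseteq\partial^wG(\bar x,\bar u)+\partial^wF(\bar x,\bar y).\tag{1.2}$$

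These results leave out most *corners* of the Pareto front of $F(\bar x)$, that is, points supported by two independent weights. At a corner, the right-hand side of (1.2) is either empty or the whole space of operators. On the other hand, the hypothesis of (1.1) can hold at a $\sigma$-efficient point only if that point is the least element of $F(\bar x)$. Both facts are proved in Proposition 3.1.

Our objective is to find the exact rule at an arbitrary Pareto point and to determine how often it holds. We take $X$ to be a separable Banach space, $Y=\mathbb R^m$, $F$ connected at some point, and $\bar x$ interior to $\operatorname{dom}F$. The rule reads
$$\partial^\sigma(G+F)(\bar x,\bar u+\bar y)=\partial^\sigma(G+C)(\bar x,\bar u)+\partial^tF(\bar x,\bar y),\tag{1.3}$$
where $C$ is the tangent cone to $F(\bar x)+Y_+$ at $\bar y$, and $\partial^t$ is the strong subdifferential for the preorder defined by $C$. When $\bar y$ is the least element of $F(\bar x)$, this is (1.1). We show that (1.3) holds for all convex $G$ and both values of $\sigma$ if and only if the scalarized subdifferential of $F$ is additive in the weight. For $\sigma=w$, no other choice of a cone and a set of operators can succeed when (1.3) fails.

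Our main result is that convexity alone forces this additivity outside a small set, whose size we determine. For almost every $x$, the rule fails only on an $\mathcal H^{m-4}$-null subset of the front, and $\partial^tF$ is empty only on an $\mathcal H^{m-5}$-null subset. These subsets are empty when the exponent is not positive, and both exponents are optimal for every ordering cone. For $X=\mathbb R^n$, the table gives the largest possible size of the set of $x$ above which a failure occurs.

| | $m=2$ | $m=3$ | $m=4$ | $m=5$ | $m\ge6$ |
|---|---|---|---|---|---|
| (1.3) fails for some $\bar y$ and $G$ | dimension $n-1$ | dimension $n-\frac12$ | measure zero | all of $X$ | all of $X$ |
| $\partial^tF=\emptyset$ for some $\bar y$ | empty | dimension $n-1$ | dimension $n-\frac12$ | measure zero | all of $X$ |

For single-valued mappings, regular subdifferentiability was studied by Valadier [5], Zowe [6] and Borwein [7]. The lexicographic selection used in Theorem 3.1 is a known device; compare Fel'dman [8] and Gorokhovik [9]. Spingarn and Rockafellar [10] applied Sard's theorem to multipliers of smooth scalar programs. In place of that theorem, we prove an estimate of Dubovitskiĭ's type [11] for arbitrary convex sets, stratified by the dimension of the normal cone. Its proof combines the parametrization of Minty [12], a slicing of normal cones in the spirit of Anderson and Klee [13], and a chaining argument of the kind used by Bates [14]. The closest geometric work known to us is that of Pavlica and Zajíček [15, 16], on critical values of d.c. functions and on directions of balls in convex surfaces. Our counterexamples use Cantor sets of the type introduced by Whitney [17].

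Section 2 fixes the notation. Section 3 introduces tangential regularity, characterizes it, and estimates the set where it fails. Section 4 contains the sum rule, the chain rule and the counterexamples. Section 5 treats constrained set-valued optimization.

## 2. PRELIMINARIES

Throughout, $X\ne\{0\}$ is a separable real Banach space, $Y=\mathbb R^m$ with $m\ge2$, and $Y_+\subset Y$ is a closed pointed convex cone with nonempty interior. The dual of a cone $K$ is $K^*=\{\lambda:\langle\lambda,k\rangle\ge0\ \forall k\in K\}$. The cone $Y_+^*$ is pointed and has nonempty interior. We put
$$Y_+^{*w}=Y_+^*\setminus\{0\},\qquad Y_+^{*p}=\operatorname{int}Y_+^*.$$
We write $N_E(a)$ for the normal cone to a convex set $E$ at $a$. Standard facts of scalar convex analysis are taken from [18].

A mapping $F:X\rightrightarrows Y$ is *$Y_+$-convex* if $\operatorname{epi}F=\operatorname{gr}(F+Y_+)$ is convex. It is *connected* at $x_0$ if it has a selection on a neighborhood of $x_0$ that is continuous at $x_0$.

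**Definition 2.1.** A point $\bar y$ of a set $A\subset Y$ is

(a) *strongly efficient* if $A\subseteq\bar y+Y_+$;

(b) *weakly efficient* if $A\cap(\bar y-\operatorname{int}Y_+)=\emptyset$;

(c) *properly efficient* if $A\cap(\bar y-K)\subseteq\bar y+(K\cap-K)$ for some convex cone $K\ne Y$ with $Y_+\setminus\{0\}\subseteq\operatorname{int}K$.

These notions are indexed by $\sigma=s,w,p$, respectively. For $(\bar x,\bar y)\in\operatorname{gr}F$, the set $\partial^\sigma F(\bar x,\bar y)$ consists of the operators $T\in L(X,Y)$ for which $\bar y-T\bar x$ is $\sigma$-efficient in $(F-T)(X)$.

For $\lambda\in Y_+^*$, the subdifferential of $\lambda\circ F$ at $(\bar x,\langle\lambda,\bar y\rangle)$ is
$$D_F(\lambda)=\{x^*\in X^*:\langle x^*,x-\bar x\rangle\le\langle\lambda,y-\bar y\rangle\ \ \forall(x,y)\in\operatorname{gr}F\}.$$
The base point will be clear from the context. By [1, Theorem 3.1], if $F$ is $Y_+$-convex and $\sigma\in\{p,w\}$, then
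$$\partial^\sigma F(\bar x,\bar y)=\{T\in L(X,Y):\lambda\circ T\in D_F(\lambda)\text{ for some }\lambda\in Y_+^{*\sigma}\}.\tag{2.1}$$

The *tangent cone* and the *weight cone* at $(\bar x,\bar y)$ are
$$C=\operatorname{cl}\mathbb R_+\big(F(\bar x)+Y_+-\bar y\big),\qquad W=C^*=\{\lambda\in Y_+^*:\langle\lambda,y-\bar y\rangle\ge0\ \ \forall y\in F(\bar x)\}.$$
For $\sigma\in\{p,w\}$, the point $\bar y$ is $\sigma$-efficient in $F(\bar x)$ if and only if $W$ meets $Y_+^{*\sigma}$. We also put
$$\varphi_\lambda(x)=\inf\{\langle\lambda,y\rangle:y\in F(x)\},\qquad \Omega=\operatorname{int}\operatorname{dom}F.$$
Our standing hypothesis is
$$F\text{ is }Y_+\text{-convex, and }F+Y_+\text{ is connected at some point.}\tag{H}$$
If $X=\mathbb R^n$ and $\Omega\neq\emptyset$, the second condition follows from the first by affine interpolation on a simplex.

**Lemma 2.1.** *Let $F$ satisfy* (H), *and let $\bar x\in\Omega$ and $\bar y\in F(\bar x)$.*

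(i) *$D_F(\lambda)\ne\emptyset$ if and only if $\lambda\in W$. In that case $\varphi_\lambda$ is proper, convex and continuous on $\Omega$, and $D_F(\lambda)=\partial\varphi_\lambda(\bar x)$ is convex and weak\* compact, with support function $\varphi_\lambda'(\bar x;\cdot)$.*

(ii) *For $\lambda,\mu\in W$ and $t\ge0$, we have $D_F(t\lambda)=tD_F(\lambda)$ and $D_F(\lambda)+D_F(\mu)\subseteq D_F(\lambda+\mu)$.*

(iii) *If $G$ is $Y_+$-convex and $\bar u\in G(\bar x)$, then $D_{G+F}(\lambda)=D_G(\lambda)+D_F(\lambda)$ for all $\lambda\in Y_+^*$.*

*Proof.* (i) Taking $x=\bar x$ in the definition shows that $D_F(\lambda)\ne\emptyset$ implies $\lambda\in W$. If $\lambda\in W$, the convex function $\varphi_\lambda$ has the finite value $\langle\lambda,\bar y\rangle$ at the interior point $\bar x$ of its domain, so it is proper. By (H), it is bounded above on a nonempty open set. Hence it is continuous on $\Omega$, and the other assertions follow.

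(ii) This follows from the definition, since $D_F(0)=\{0\}$.

(iii) The inclusion $\supseteq$ is clear. If $x^*\in D_{G+F}(\lambda)$, then $\lambda$ is a weight of both $G$ and $F$. The convex function $\psi(x)=\inf\langle\lambda,G(x)\rangle$ is finite at $\bar x$ and greater than $-\infty$ on $\Omega$, so it is proper. Now apply the Moreau–Rockafellar theorem to $x^*\in\partial(\psi+\varphi_\lambda)(\bar x)$. □

A Borel set in $X$ is *Aronszajn null* if, for every sequence $(v_j)$ with dense span, it is a union of Borel sets $N_j$ such that $N_j$ has measure zero on every line parallel to $v_j$. In $\mathbb R^n$ these are exactly the Borel sets of Lebesgue measure zero [19, Chapter 6]. We call a set *negligible* if it is contained in a meagre Aronszajn null set, and "almost every" means outside a negligible set. Countable unions of negligible sets are negligible.

We write $\mathcal H^\gamma$ for Hausdorff measure. **For $\gamma\le0$, "$\mathcal H^\gamma$-null" means empty.**

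## 3. TANGENTIAL REGULARITY VIA SCALARIZATION

**Definition 3.1.** Let $F$ satisfy (H), and let $\bar x\in\Omega$ and $\bar y\in F(\bar x)$. The *tangential subdifferential* of $F$ at $(\bar x,\bar y)$ is
$$\begin{aligned}\partial^tF(\bar x,\bar y)&=\{T\in L(X,Y):y-\bar y-T(x-\bar x)\in C\ \ \forall(x,y)\in\operatorname{gr}F\}\\&=\{T\in L(X,Y):\lambda\circ T\in D_F(\lambda)\ \ \forall\lambda\in W\}.\end{aligned}$$
We say that $F$ is *tangentially regular* at $(\bar x,\bar y)$ if $D_F(\lambda)=\lambda\circ\partial^tF(\bar x,\bar y)$ for every $\lambda\in W$.

In [1], $F$ is called *regular* (respectively, *$\sigma$-regular*) *subdifferentiable* if $D_F(\lambda)=\lambda\circ\partial^sF(\bar x,\bar y)$ for all $\lambda$ in $Y_+^*$ (respectively, $Y_+^{*\sigma}$). The next proposition compares these notions and shows the limits of (1.1) and (1.2).

**Proposition 3.1.** *Let $F$ satisfy* (H), *and let $\bar x\in\Omega$, $\bar y\in F(\bar x)$ and $\sigma\in\{p,w\}$.*

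(i) *If $\bar y$ is $\sigma$-efficient in $F(\bar x)$ and $F$ is $\sigma$-regular subdifferentiable at $(\bar x,\bar y)$, then $\bar y$ is strongly efficient in $F(\bar x)$.*

(ii) *If $\bar y$ is strongly efficient in $F(\bar x)$, then $C=Y_+$, $\partial^tF(\bar x,\bar y)=\partial^sF(\bar x,\bar y)$, and tangential regularity coincides with regular subdifferentiability.*

(iii) *If $\dim W\ge2$, $G$ is $Y_+$-convex and $\partial^wG(\bar x,\bar u)\ne\emptyset$, then $\partial^wG(\bar x,\bar u)+\partial^wF(\bar x,\bar y)=L(X,Y)$.*

*Proof.* (i) Some $D_F(\lambda)$ with $\lambda\in Y_+^{*\sigma}$ is nonempty, so $\partial^sF(\bar x,\bar y)\ne\emptyset$. The strong subgradient inequality at $x=\bar x$ gives $F(\bar x)\subseteq\bar y+Y_+$.

(ii) This follows from $F(\bar x)+Y_+=\bar y+Y_+$.

(iii) Choose $\mu\in Y_+^{*w}$ and $u^*\in D_G(\mu)$. Then choose $\lambda\in W$ independent of $\mu$, and $x^*\in D_F(\lambda)$. Given $T\in L(X,Y)$, there is $A\in L(X,Y)$ with $\mu\circ A=u^*$ and $\lambda\circ A=\lambda\circ T-x^*$. By (2.1), $A\in\partial^wG(\bar x,\bar u)$ and $T-A\in\partial^wF(\bar x,\bar y)$. □

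**Theorem 3.1.** *Let $F$ satisfy* (H), *and let $\bar x\in\Omega$ and $\bar y\in F(\bar x)$. The following are equivalent.*

(a) *$F$ is tangentially regular at $(\bar x,\bar y)$.*

(b) *$D_F(\lambda+\mu)=D_F(\lambda)+D_F(\mu)$ for all $\lambda,\mu\in W$.*

(c) *For each $v\in X$ there is $d\in Y$ such that $\varphi_\lambda'(\bar x;v)=\langle\lambda,d\rangle$ for all $\lambda\in W$.*

*Proof.* An additive, positively homogeneous map on $W$ extends to a linear map on $Y^*$. Hence (b) and (c) are equivalent, by passing to support functions. Also, (a) implies (b) by Lemma 2.1(ii).

Assume (b). Fix $v\in X$ and a dense sequence $(v_j)$ with $v_1=v$. For a nonempty weak\* compact convex set $K\subset X^*$, put $K_0=K$, and let $K_j$ be the set of maximizers of $v_j$ on $K_{j-1}$. Then $\bigcap_jK_j$ is a single point $\tau(K)$. Since $(K+K')_j=K_j+K_j'$, the map $\lambda\mapsto\tau(D_F(\lambda))$ is additive and positively homogeneous on $W$. It therefore has the form $\lambda\mapsto\lambda\circ T$ with $T\in\partial^tF(\bar x,\bar y)$, and
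$$\langle\lambda\circ T,v\rangle=\max\{\langle x^*,v\rangle:x^*\in D_F(\lambda)\}\qquad(\lambda\in W).$$
Thus the convex subset $\lambda\circ\partial^tF(\bar x,\bar y)$ of $D_F(\lambda)$ has the same support function as $D_F(\lambda)$.

It remains to show that this subset is weak\* compact. Choose a basis $\lambda_1,\dots,\lambda_r\in W$ of $\operatorname{span}W$. The tuples $(\lambda_i\circ T)_i$ with $T\in\partial^tF(\bar x,\bar y)$ form a weak\* closed subset of $\prod_iD_F(\lambda_i)$, and $\lambda\circ T$ is a fixed linear combination of their entries. This proves (a). □

**Corollary 3.1.** *In the setting of Theorem 3.1, the following hold.*

(i) *If $\dim W\le1$, or if $D_F(\lambda)$ is a singleton for all $\lambda\in W$, then $F$ is tangentially regular at $(\bar x,\bar y)$. In particular, $\partial^tF(\bar x,\bar y)\ne\emptyset$.*

(ii) *If $\dim W=2$, then $\partial^tF(\bar x,\bar y)\neq\emptyset$.*

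*Proof.* (i) If $\dim W\le1$, then $W$ is $\{0\}$ or a ray, and (b) follows from homogeneity and convexity. For singletons, the inclusion in Lemma 2.1(ii) is an equality.

(ii) The closed pointed cone $W$ has two independent generators $\lambda_1,\lambda_2$. Choose $T$ with $\lambda_i\circ T\in D_F(\lambda_i)$ for $i=1,2$, and apply Lemma 2.1(ii). □

**Example 3.1.** Let $X=\mathbb R$, $Y_+=\mathbb R_+^2$ and $(\bar x,\bar y)=(0,0)$.

(a) Let $F(x)=\{y:2y_1+y_2\ge3|x|,\ y_1+2y_2\ge0\}$. The cone $W$ is generated by $(2,1)$ and $(1,2)$, and $D_F(a(2,1)+b(1,2))=[-3a,3a]$ for $a,b\ge0$. So $F$ is tangentially regular, with $\partial^tF(0,0)=\{(2t,-t):|t|\le1\}$, although $\partial^sF(0,0)=\emptyset$.

(b) Let $F(x)=\{y\in\mathbb R_+^2:y_1+y_2\ge|x|\}$. Then $D_F(\lambda)=\min(\lambda_1,\lambda_2)[-1,1]$ is not additive, so $F$ is not tangentially regular.

We now estimate the set of points not covered by Corollary 3.1. Let $E\subset X\times\mathbb R^m$ be closed and convex, and let $2\le r\le m$. Denote by $E_r$ the set of $a=(x,y)\in E$ for which there are normals
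$$(x_i^*,-\lambda_i)\in N_E(a)\ \ (0\le i\le r),\quad\text{with }\lambda_1,\dots,\lambda_r\text{ independent},\ \ \lambda_0=\lambda_1,\ \ x_0^*\ne x_1^*.\tag{3.1}$$
For a subset $B$ of a product, we write $B(x)=\{y:(x,y)\in B\}$.

**Lemma 3.1.** *Let $X=\mathbb R^n$ and $d=n+m-r-1$. Then $E_r$ is a countable union of sets $\{a(u):u\in A\}$, where $A\subset\mathbb R^d$ is bounded, $a(u)=(x(u),y(u))$, and there are unit vectors $e(u)\in\mathbb R^n$ such that*
$$|a(u)-a(u')|\le|u-u'|,\qquad|\langle e(u),x(u)-x(u')\rangle|\le|u-u'|^2\qquad(u,u'\in A).\tag{3.2}$$

*Proof.* Let $a\in E_r$. The $r+1$ normals in (3.1) are independent. Their span $V$ contains $(e,0)$, where $e=(x_0^*-x_1^*)/|x_0^*-x_1^*|$. The set
$$O=\{\nu\in V:\nu\pm(e,0)\in N_E(a)\}\subseteq N_E(a)$$
contains every combination of these normals with sufficiently large positive coefficients. So $O$ has nonempty interior in $V$.

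Choose a coordinate subspace $L$ of $\mathbb R^{n+m}$ complementary to $V$. It has dimension $d$. The set $a+O+L$ has nonempty interior, so it contains a rational point $q$. Hence we can choose $u\in(a+O)\cap(q+L)$. Divide $E_r$ into countably many classes according to $L$, $q$ and the integer part of $|u|$.

Let $a,a'$ belong to the same class, with associated points $u,u'$. Adding
$$\langle u-a\pm(e,0),a'-a\rangle\le0\qquad\text{and}\qquad\langle u'-a',a-a'\rangle\le0$$
gives
$$|a-a'|^2+|\langle e,x-x'\rangle|\le\langle u-u',a-a'\rangle .$$
Therefore $u$ determines $a$, and (3.2) follows from the Cauchy–Schwarz inequality. Finally, identify $q+L$ isometrically with $\mathbb R^d$. □

**Lemma 3.2.** *Let $k\ge0$, let $A\subset\mathbb R^k$ be bounded, and let $\xi:A\to\mathbb R$ satisfy $|\xi(u)-\xi(u')|\le|u-u'|^2$. Then $\xi^{-1}(t)$ is $\mathcal H^{k-2}$-null for all $t$ outside a set of Lebesgue measure zero.*

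*Proof.* The case $k=0$ is trivial, so let $k\ge1$. Extending $\xi$ by continuity, we may assume that $A$ is compact. Let $\mathcal Q_\rho$ be the family of closed dyadic cubes of side $\rho\le1$ that meet $A$. Then $\#\mathcal Q_\rho\le M\rho^{-k}$ for a constant $M$. We claim that
$$S_\rho:=\rho^{k-2}\sum_{Q\in\mathcal Q_\rho}\operatorname{diam}\xi(A\cap Q)\longrightarrow0\qquad(\rho\to0).$$

Fix a positive integer $J$, and divide each $Q$ into $J^k$ equal subcubes. Suppose first that all of them meet $A$. Then any two points of $A\cap Q$ are joined within $A$ by at most $J$ steps, each of length at most $2\sqrt k\rho/J$. So $\operatorname{diam}\xi(A\cap Q)\le4k\rho^2/J$.

Otherwise, $\operatorname{diam}\xi(A\cap Q)\le k\rho^2$, and one subcube lies in $U_\rho=\{u:0<\operatorname{dist}(u,A)\le\sqrt k\rho\}$. There are at most $(J/\rho)^k\operatorname{vol}U_\rho$ cubes of this second kind. Consequently,
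$$S_\rho\le4kM/J+kJ^k\operatorname{vol}U_\rho .$$
The bounded sets $U_\rho$ decrease to the empty set. Letting $\rho\to0$ and then $J\to\infty$ proves the claim.

Let $n_\rho(t)$ be the number of cubes in $\mathcal Q_\rho$ that meet $\xi^{-1}(t)$. Since $\int\rho^{k-2}n_\rho(t)\,dt\le S_\rho$, Fatou's lemma gives $\liminf_{\rho\to0}\rho^{k-2}n_\rho(t)=0$ outside a set of measure zero. If $k>2$, this implies $\mathcal H^{k-2}(\xi^{-1}(t))=0$. If $k\le2$, it implies $n_\rho(t)=0$ for some $\rho$, so the fiber is empty. □

**Proposition 3.2.** *Let $E\subset X\times\mathbb R^m$ be closed and convex, and let $2\le r\le m$.*

(i) *The set $N$ of those $x$ for which $E_r(x)$ is not $\mathcal H^{m-r-2}$-null is negligible.*

(ii) *If $X=\mathbb R^n$, then $\{x:E_r(x)\ne\emptyset\}$ has $\sigma$-finite $\mathcal H^{n-1+(m-r)/2}$ measure.*

*Proof.* (i) Put $\gamma=m-r-2$. If $X=\mathbb R$, apply Lemma 3.2 to the functions $x(u)$ of Lemma 3.1. Since the maps $y(u)$ are Lipschitz, $N$ has Lebesgue measure zero.

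In general, let $(v_j)$ be any sequence with dense span in $X$. Let $K_{jl}$ be the set of $(x,y)\in E$ with $|y|\le l$ for which (3.1) can be satisfied with
$$\|x_i^*\|\le l,\quad|\lambda_i|\le l,\quad\det\big(\langle\lambda_i,\lambda_{i'}\rangle\big)_{i,i'=1}^r\ge1/l,\quad|\langle x_0^*-x_1^*,v_j\rangle|\ge1/l .$$
Then $E_r=\bigcup_{j,l}K_{jl}$. Each $K_{jl}$ is closed, by the weak\* sequential compactness of balls in $X^*$.

If $\gamma>0$, let $h_{jl}(x)$ be the Hausdorff content of $K_{jl}(x)$, that is, the infimum of $\sum_i(\operatorname{diam}U_i)^\gamma$ over its countable open covers. If $\gamma\le0$, let $h_{jl}(x)$ be $1$ when $K_{jl}(x)\ne\emptyset$, and $0$ otherwise. In both cases $h_{jl}(x)=0$ exactly when $K_{jl}(x)$ is $\mathcal H^\gamma$-null. An open set containing $K_{jl}(x)$ also contains $K_{jl}(x')$ for $x'$ near $x$, so $h_{jl}$ is upper semicontinuous. Thus $N$ is the union of the closed sets $N_{jli}=\{h_{jl}\ge1/i\}$.

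Fix a line $x_0+\mathbb Rv_j$, and put $E'=\{(t,y):(x_0+tv_j,y)\in E\}$. A normal $(x^*,-\lambda)$ to $E$ at a point above this line gives the normal $(\langle x^*,v_j\rangle,-\lambda)$ to $E'$. Hence $K_{jl}(x_0+tv_j)\subseteq E_r'(t)$. By the one-dimensional case, $N_{jli}$ has measure zero on the line. It follows that each $N_{jli}$ is nowhere dense and that $N$ is Aronszajn null.

(ii) Cover a set $A$ of Lemma 3.1 by $O(\rho^{-d})$ subsets of diameter at most $\rho\le1$. By (3.2), the image of each subset under $x(\cdot)$ lies in the intersection of a ball of radius $\rho$ and a slab of width $2\rho^2$. This intersection is covered by $O(\rho^{1-n})$ balls of radius $\rho^2$. The total number of balls is $O(\rho^{-(d+n-1)})$, and $(d+n-1)/2=n-1+(m-r)/2$. □

We can now prove the main result.

**Theorem 3.2.** *Let $F$ satisfy* (H). *There is a negligible set $N\subset X$ such that, for every $x\in\Omega\setminus N$:*

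(i) *$F$ is tangentially regular at $(x,y)$ for all $y\in F(x)$ outside an $\mathcal H^{m-4}$-null set, hence for all $y\in F(x)$ if $m\le4$;*

(ii) *$\partial^tF(x,y)\ne\emptyset$ for all $y\in F(x)$ outside an $\mathcal H^{m-5}$-null set, hence for all $y\in F(x)$ if $m\le5$;*

(iii) *if $y$ is strongly efficient in $F(x)$, then $F$ is regular subdifferentiable at $(x,y)$.*

*If $X=\mathbb R^n$, the set of $x\in\Omega$ at which the property in* (i), (ii) *or* (iii) *fails for at least one $y$ has $\sigma$-finite $\mathcal H^{n-1+(m-r)/2}$ measure, with $r=2$, $3$ or $m$, respectively. If $m=2$, the property in* (ii) *never fails.*

*Proof.* Let $E$ be the closure of $\operatorname{epi}F$. If $x^*\in D_F(\lambda)$ at $(x,y)$, then $(x^*,-\lambda)\in N_E(x,y)$.

Suppose that $\dim W\ge r$ and that some $D_F(\lambda_1)$ contains two points. Then $\lambda_1\ne0$, so it belongs to an independent family $\lambda_1,\dots,\lambda_r$ in $W$. By Lemma 2.1(i), $(x,y)\in E_r$.

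Corollary 3.1 now shows that a failure of tangential regularity puts $(x,y)$ in $E_2$. It also shows that $\partial^tF(x,y)=\emptyset$ forces $m\ge3$ and $(x,y)\in E_3$. At a strongly efficient point we have $W=Y_+^*$, so by Proposition 3.1(ii) a failure of (iii) puts $(x,y)$ in $E_m$. The conclusions follow from Proposition 3.2. □

The number of objectives may be arbitrary when there are few decision variables.

**Corollary 3.2.** *Let $1\le k\le3$, let $f:X\times\mathbb R^k\to Y$ be continuous and $Y_+$-convex, and put $F(x)=f(x,\mathbb R^k)$. Then, for almost every $x$, the mapping $F$ is tangentially regular at $(x,y)$ for all $y\in F(x)$.*

*Proof.* The mapping $F$ satisfies (H). Write $f_\lambda=\lambda\circ f$, fix $\mu\in\operatorname{int}Y_+^*$, and let $E=\operatorname{epi}f_\mu\subset X\times\mathbb R^{k+1}$. By Proposition 3.2, $E_2(x)=\emptyset$ for almost every $x$. Fix such an $x$, and let $y=f(x,u)$. Then
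$$D_F(\lambda)=\{x^*:(x^*,0)\in\partial f_\lambda(x,u)\}.$$
For $\lambda\in Y_+^*$ and small $t>0$, the function $f_\mu-tf_\lambda$ is convex and continuous. So $\partial f_\mu(x,u)$ contains a translate of $t\,\partial f_\lambda(x,u)$.

Suppose that all elements of $\partial f_\mu(x,u)$ have the same $\mathbb R^k$-component. Then $\partial f_\lambda(x,u)=D_F(\lambda)\times\{0\}$ for $\lambda\in W$, and $D_F$ is additive on $W$ by the Moreau–Rockafellar theorem. Theorem 3.1 applies.

Otherwise, every $D_F(\lambda)$ with $\lambda\in W$ is a singleton. Indeed, two points of $D_F(\lambda)$ would give two elements of $\partial f_\mu(x,u)$ with the same $\mathbb R^k$-component. Together with an element having a different component, they would yield normals as in (3.1) with $r=2$. Corollary 3.1 applies. □

## 4. EXACT $\sigma$-SUBDIFFERENTIAL CALCULUS RULES

**4.1. Addition.** We first record what any formula of the type (1.3) must satisfy. Let $F$ satisfy (H), and let $\bar x\in\Omega$, $\bar y\in F(\bar x)$ and $\sigma\in\{p,w\}$. Consider closed convex cones $C_i\supseteq Y_+$ and sets $S_i\subseteq L(X,Y)$, $i\in I$, such that
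$$\partial^\sigma(G+F)(\bar x,\bar u+\bar y)=\bigcup_{i\in I}\big[\partial^\sigma(G+C_i)(\bar x,\bar u)+S_i\big]\tag{4.1}$$
for every $Y_+$-convex $G$ and every $\bar u\in G(\bar x)$.

**Lemma 4.1.** *If* (4.1) *holds, then $D_F(\lambda)=\bigcup\{\lambda\circ S_i:i\in I,\ \lambda\in C_i^*\}$ for every $\lambda\in Y_+^{*\sigma}$.*

*Proof.* Take $G(x)=\{y:\langle\lambda,y\rangle\ge0\}$ for all $x$, and $\bar u=0$. Then $D_G(\mu)$ is $\{0\}$ if $\mu\in\mathbb R_+\lambda$, and is empty otherwise. By (2.1) and Lemma 2.1, the left-hand side of (4.1) is $\{T:\lambda\circ T\in D_F(\lambda)\}$. The set $\partial^\sigma(G+C_i)(\bar x,0)$ is $\{T:\lambda\circ T=0\}$ if $\lambda\in C_i^*$, and is empty otherwise. Now apply to both sides the map $T\mapsto\lambda\circ T$, which is onto $X^*$. □

**Theorem 4.1.** *Let $F$ satisfy* (H), *let $\bar x\in\Omega$, and let $\bar y$ be weakly efficient in $F(\bar x)$. The following are equivalent.*

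(a) *$F$ is tangentially regular at $(\bar x,\bar y)$.*

(b) *Formula* (1.3) *holds for $\sigma\in\{p,w\}$, every $Y_+$-convex $G$ and every $\bar u\in G(\bar x)$.*

(c) *Formula* (4.1) *holds for $\sigma=w$ with a single pair $(C_1,S_1)$.*

*In* (c), *necessarily $C_1=C$ and $S_1\subseteq\partial^tF(\bar x,\bar y)$.*

*Proof.* Assume (a). By (2.1) and Lemma 2.1, an operator $T$ belongs to the left-hand side of (1.3) if and only if there are $\lambda\in W\cap Y_+^{*\sigma}$ and $A\in\partial^tF(\bar x,\bar y)$ with $\lambda\circ(T-A)\in D_G(\lambda)$. The set $D_{G+C}(\lambda)$ equals $D_G(\lambda)$ for $\lambda\in W$, and is empty otherwise. So (2.1) gives (b). Clearly (b) implies (c).

Assume (c). We know that $W\ne\{0\}$ and that $D_F$ is nonempty exactly on $W$. Lemma 4.1 therefore gives $S_1\ne\emptyset$ and $C_1^*=W$, so $C_1=C$. It also gives $\lambda\circ S_1=D_F(\lambda)$ for all $\lambda\in W$. Hence $S_1\subseteq\partial^tF(\bar x,\bar y)$, and (a) follows. □

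Combining Theorems 3.2 and 4.1 with Proposition 3.1(ii), we obtain a sum rule with no regularity hypothesis. Its exceptional sets do not depend on $G$.

**Corollary 4.1.** *Let $F$ satisfy* (H). *For almost every $\bar x\in\Omega$, assertion* (b) *of Theorem 4.1 holds at every weakly efficient $\bar y\in F(\bar x)$ outside an $\mathcal H^{m-4}$-null set. In particular, it holds at all of them if $m\le4$. For every $m$ and almost every $\bar x\in\Omega$, formula* (1.1) *holds for all $Y_+$-convex $G$ whenever $\bar y$ is strongly efficient in $F(\bar x)$.*

**4.2. Composition.** Let $Z\neq\{0\}$ be a separable Banach space with a convex cone $Z_+$. A mapping $H:Z\rightrightarrows Y$ is *nondecreasing* if $H(z+k)\subseteq H(z)+Y_+$ for all $z\in Z$ and $k\in Z_+$. If such an $H$ is $Y_+$-convex and $G:X\rightrightarrows Z$ is $Z_+$-convex, then $H\circ G$ is $Y_+$-convex.

**Theorem 4.2.** *Let $H$ be nondecreasing and satisfy* (H). *Suppose that $H$ is tangentially regular at $(\bar z,\bar y)$, where $\bar z\in\operatorname{int}\operatorname{dom}H$, and let $C$ be its tangent cone there. Then, for $\sigma\in\{p,w\}$ and every $Z_+$-convex $G$ with $\bar z\in G(\bar x)$,*
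$$\partial^\sigma(H\circ G)(\bar x,\bar y)=\bigcup_{A\in\partial^tH(\bar z,\bar y)}\partial^\sigma(A\circ G+C)(\bar x,A\bar z).$$

*Proof.* Let $A\in\partial^tH(\bar z,\bar y)$ and $k\in Z_+$. There is $y\in H(\bar z-k)$ with $\bar y-y\in Y_+$. Since $y-\bar y+Ak\in C$, we get $Ak\in C$. It follows that $A\circ G+C$ is $Y_+$-convex.

Let $W$ and $\varphi_\lambda$ refer to $H$. By (2.1), it suffices to show that $x^*\in D_{H\circ G}(\lambda)$ if and only if $\lambda\in W$ and, for some $A\in\partial^tH(\bar z,\bar y)$,
$$\langle x^*,x-\bar x\rangle\le\langle\lambda\circ A,z-\bar z\rangle\qquad\forall(x,z)\in\operatorname{gr}G.$$
Sufficiency follows from $\lambda\circ A\in D_H(\lambda)$.

Conversely, let $x^*\in D_{H\circ G}(\lambda)$. Testing at $(\bar x,\bar z)$ gives $\lambda\in W$. Since $\varphi_\lambda$ is nondecreasing, $(\bar x,\bar z)$ minimizes $\varphi_\lambda(z)-\langle x^*,x\rangle$ on the convex set $\operatorname{epi}G$. This function is convex and is continuous at $(\bar x,\bar z)$. Hence some $z^*\in\partial\varphi_\lambda(\bar z)$ satisfies $\langle x^*,x-\bar x\rangle\le\langle z^*,z-\bar z\rangle$ on $\operatorname{epi}G$. By tangential regularity, $z^*=\lambda\circ A$ for some $A\in\partial^tH(\bar z,\bar y)$. □

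By Theorem 3.2, if $m\le4$, the regularity hypothesis holds for almost every $\bar z\in\operatorname{int}\operatorname{dom}H$ and all $\bar y\in H(\bar z)$.

**4.3. Sharpness.** We construct a convex function with a prescribed singularity at every point of a set provided by the next lemma.

**Lemma 4.2.** *For each $k\ge0$ there are $\delta\in(0,\frac12]$ and a nonempty set $P\subset\mathbb R\times[0,3]^k$ such that*
$$2\delta|s-s'|\le|c-c'|^2\qquad\text{for all }c=(s,\zeta),\ c'=(s',\zeta')\in P,\tag{4.2}$$
*and the following hold. If $k\le2$, the projection of $P$ on $\mathbb R$ has Hausdorff dimension at least $k/2$. If $k\ge3$, every section $P(s)$, $s\in\mathbb R$, has Hausdorff dimension at least $k-2$.*

*Proof.* For $k=0$, take a single point. For $k\ge1$ and a sequence $\omega=(\omega_j)_{j\ge1}$ in $\{0,1\}^k$, put
$$\zeta(\omega)=\sum_j2^{-j}j^{-1}\omega_j\in[0,1]^k.$$
If $\omega$ and $\omega'$ first differ at level $j$, then
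$$|\zeta(\omega)-\zeta(\omega')|\ge2^{-j}\Big(\frac1j-\frac1{j+1}\Big)\ge\rho_j:=2^{-j-1}j^{-2}.$$
We shall define $s(\omega)\in[0,1]$ so that, in the same situation, $|s(\omega)-s(\omega')|=O(4^{-j}j^{-4})$. The set $P_0$ of all pairs $(s(\omega),\zeta(\omega))$ then satisfies (4.2) for small $\delta$.

*Case $k\in\{1,2\}$.* Let $d_j\in\{0,\dots,2^k-1\}$ have binary digits $\omega_j$, and put $s(\omega)=\sum_jd_j4^{-j}j^{-4}$. Then
$$4^{-j}(j+1)^{-5}\le4^{-j}\big(j^{-4}-(j+1)^{-4}\big)\le|s(\omega)-s(\omega')|\le4^{1-j}j^{-4}.$$
Choose all binary digits independently and uniformly. Under the law of $s(\omega)$, a set of diameter less than $4^{-j}(j+1)^{-5}$ has mass at most $2^{-kj}$. The mass distribution principle [20, Chapter 4] gives dimension at least $k/2$. Take $P=P_0$.

*Case $k\ge3$.* At each level $j$, select the first two digits of $\omega_j$, and also the third if $j$ is a perfect square. Let $s(\omega)$ be the number whose binary expansion lists the selected digits in order. Then $s$ is onto $[0,1]$, and
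$$|s(\omega)-s(\omega')|\le2^{-2(j-1)-\lfloor\sqrt{j-1}\rfloor}=O(4^{-j}j^{-4}).$$
Fix the selected digits, and choose the others independently and uniformly. Under the law of $\zeta(\omega)$, a set of diameter less than $\rho_j$ has mass at most $2^{-(k-2)j+\sqrt j}$. So $P_0(s)$ has dimension at least $k-2$ for each $s\in[0,1]$.

Let $P$ be the union over $l\in\mathbb Z$ of the translates $P_0+(l,\,2(l\bmod2)e_1)$. Points of different translates are at distance at least $1$. Since $\delta\le\frac12$, (4.2) still holds. □

**Theorem 4.3.** *Let $r\in\{2,3\}$ and $m\ge r$. For every $X$ and $Y_+$ as in Section 2, there are a mapping $F:X\rightrightarrows Y$, connected everywhere and with closed convex graph, and a set $B\subset\operatorname{gr}F$ with the following properties.*

(i) *For $(x,y)\in B$, the point $y$ is properly efficient in $F(x)$.*

(ii) *If $r=2$, then at no point of $B$, and for neither $\sigma\in\{p,w\}$, does* (4.1) *hold with a finite or countable family. In particular,* (1.3) *fails there for some $G$. If $r=3$, then $\partial^tF=\emptyset$ on $B$.*

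(iii) *If $m\ge r+3$, then $B(x)$ has Hausdorff dimension at least $m-r-2$ for every $x\in X$.*

(iv) *If $m\le r+2$ and $X=\mathbb R^n$, then $\{x:B(x)\ne\emptyset\}$ is nonempty and has Hausdorff dimension at least $n-1+(m-r)/2$.*

*Proof.* Put $k=m-r$, and take $P$ and $\delta$ from Lemma 4.2. Define $Q\subset\mathbb R\times\mathbb R^{r-1}$ by
$$Q=\begin{cases}\{(\alpha,\beta):\alpha^2+\beta^2\le1\},& r=2,\\ \operatorname{conv}\{(\beta_1\beta_2,\beta_1,\beta_2):\beta_1,\beta_2=\pm1\},& r=3.\end{cases}$$
Its projection on $\mathbb R^{r-1}$ is $[-1,1]^{r-1}$. Let $q$ be the support function of $Q$, so that $q(t,0)=|t|$. For $a=(t,z)\in\mathbb R\times\mathbb R^k$ and $\eta\in\mathbb R^{r-1}$, put
$$g(a,\eta)=\sup_{c'=(s',\zeta')\in P}\big[\,|a|^2-|a-c'|^2+\delta q(t-s',\eta)\big].$$
This is a supremum of convex functions.

Fix $c=(s,\zeta)\in P$. By sublinearity and (4.2), for every $c'\in P$,
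$$\delta q(t-s',\eta)-\delta q(t-s,\eta)\le\delta|s-s'|\le\tfrac12|c-c'|^2\le|a-c|^2+|a-c'|^2.$$
This bounds $g$ from above, and the choice $c'=c$ bounds it from below. We obtain
$$\big|g(a,\eta)-|a|^2-\delta q(t-s,\eta)\big|\le|a-c|^2.$$
Therefore $g$ is finite and continuous, $g(c,0)=|c|^2$, and
$$\partial g(c,0)=\{(2s+\delta\alpha,\,2\zeta,\,\delta\beta):(\alpha,\beta)\in Q\}.\tag{4.3}$$

Next we choose coordinates on $Y$. Take $\mu_m\in\operatorname{int}Y_+^*$ and $e\in Y_+$ with $\langle\mu_m,e\rangle=1$. Let $\mu_1,\dots,\mu_{m-1}$ be a basis of $e^\perp$ consisting of sufficiently short vectors. In the coordinates $y_i=\langle\mu_i,y\rangle$, we have $(0,\dots,0,1)\in Y_+$, and every functional $(\theta,1)$ with $|\theta|_\infty\le6$ lies in $\operatorname{int}Y_+^*$.

Fix $\ell\in X^*$ and $v\in X$ with $\ell(v)=1$, and define
$$F(x)=\{(z,\eta,h)\in\mathbb R^k\times\mathbb R^{r-1}\times\mathbb R:h\ge g(\ell(x),z,\eta)\},$$
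$$B=\{(x,(\zeta,0,|c|^2)):c=(\ell(x),\zeta)\in P\}.$$
The graph of $F$ is closed and convex, and $x\mapsto(0,0,g(\ell(x),0,0))$ is a continuous selection. Assertions (iii) and (iv) follow from Lemma 4.2.

Consider a point of $B$, with $c=(s,\zeta)$. By (4.3), its weight cone is generated by the functionals
$$\lambda_\beta=(-2\zeta,-\delta\beta,1)\in\operatorname{int}Y_+^*,\qquad\beta\in[-1,1]^{r-1},$$
and $D_F(\lambda_\beta)=\{(2s+\delta\alpha)\ell:(\alpha,\beta)\in Q\}$. This proves (i). For $T\in L(X,Y)$, the function
$$\alpha_T(\beta)=\delta^{-1}\big(\langle\lambda_\beta,Tv\rangle-2s\big)$$
is affine, and $\lambda_\beta\circ T\in D_F(\lambda_\beta)$ implies $(\alpha_T(\beta),\beta)\in Q$.

Let $r=3$. An element $T$ of $\partial^tF$ would satisfy $\alpha_T(\beta)=\beta_1\beta_2$ at the four vertices of the square. No affine function does so.

Let $r=2$, and suppose that (4.1) holds with a countable family. Each set $J_i=\{\beta\in[-1,1]:\lambda_\beta\in C_i^*\}$ is a closed interval, possibly empty or a point. Choose $\beta_0\in(-1,1)$ that is not an endpoint of any $J_i$. By Lemma 4.1, there are $i$ and $T\in S_i$ with $\beta_0\in J_i$ and $\alpha_T(\beta_0)=\sqrt{1-\beta_0^2}$. The same lemma shows that the graph of $\alpha_T$ over $J_i$ lies in the disc $Q$. This graph is a nondegenerate segment whose relative interior contains a point of the unit circle, which is impossible. □

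**Remark 4.1.** For $r=2$ and $m=5$, the mapping $f(x,z,\eta)=(z,\eta,g(\ell(x),z,\eta))$ is continuous and $Y_+$-convex on $X\times\mathbb R^4$, and $f(x,\mathbb R^4)+Y_+=F(x)+Y_+$. So the bound $k\le3$ in Corollary 3.2 is also sharp.

## 5. OPTIMALITY CONDITIONS WITH A SINGLE OPERATOR MULTIPLIER

A solution of a given problem may lie in the exceptional set of Theorem 3.2. To obtain statements about all solutions, we apply that theorem to the perturbation mapping.

Let $U$ be a real vector space, $S\subseteq U$ a convex set, and $Z_+\subseteq\mathbb R^n$ a closed convex cone. Let $F:U\rightrightarrows Y$ be $Y_+$-convex and $G:U\rightrightarrows\mathbb R^n$ be $Z_+$-convex. For $b\in\mathbb R^n$, consider
$$(\mathrm P_b)\qquad\begin{cases}\text{Minimize }F(u),\\ G(u)\cap(b-Z_+)\ne\emptyset,\\ u\in S.\end{cases}$$
Let $V(b)$ be the union of the sets $F(u)$ over all feasible $u$. Let $\bar y$ be weakly efficient in $V(b)$, with tangent cone $C$ and weight cone $W$.

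A *multiplier for the weight $\lambda\in W$* is an element $\mu\in Z_+^*$ such that
$$\langle\lambda,y-\bar y\rangle+\langle\mu,z-b\rangle\ge0\qquad\forall u\in S,\ y\in F(u),\ z\in G(u).$$
An *operator multiplier* is an element $A\in L(\mathbb R^n,Y)$ such that $\lambda\circ A$ is a multiplier for $\lambda$, for every $\lambda\in W$. Equivalently,
$$A(Z_+)\subseteq C\qquad\text{and}\qquad F(u)+A(G(u)-b)\subseteq\bar y+C\quad\forall u\in S.$$

**Theorem 5.1.** *For almost every $b\in\mathbb R^n$, the following hold.*

(i) *Every weakly efficient value of* $(\mathrm P_b)$ *outside an $\mathcal H^{m-5}$-null set has an operator multiplier. If $m\le5$, every weakly efficient value has one.*

(ii) *At every weakly efficient value outside an $\mathcal H^{m-4}$-null set, each multiplier for each weight $\lambda$ equals $\lambda\circ A$ for some operator multiplier $A$. If $m\le4$, this holds at every weakly efficient value.*

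(iii) *For every $m$, a strongly efficient value has the property in* (ii), *and its operator multipliers satisfy $A(Z_+)\subseteq Y_+$.*

*For each $m\ge6$ and each $Y_+$, there is a problem with a linear objective, a closed convex set $S$ and one linear equality constraint which has, for every $b\in\mathbb R$, a properly efficient value without an operator multiplier. For each $m\ge5$, the property in* (ii) *can fail in the same way.*

*Proof.* The epigraph of $V$ is a projection of the convex set
$$\{(u,b,y):u\in S,\ (u,b)\in\operatorname{epi}G,\ (u,y)\in\operatorname{epi}F\},$$
so $V$ is $Y_+$-convex. The boundary of the convex set $\operatorname{dom}V$ is negligible, and there is nothing to prove when $V(b)=\emptyset$. We may thus assume that $b\in\operatorname{int}\operatorname{dom}V$. Then $V$ satisfies (H).

The graph of $V$ consists of the pairs $(z+k,y)$ with $u\in S$, $y\in F(u)$, $z\in G(u)$ and $k\in Z_+$. Hence $\mu$ is a multiplier for $\lambda$ if and only if $-\mu\in D_V(\lambda)$. Consequently, $A$ is an operator multiplier if and only if $-A\in\partial^tV(b,\bar y)$. Assertions (i)–(iii) follow from Theorem 3.2 and Proposition 3.1(ii).

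For the last assertions, let $S\subset\mathbb R\times Y$ be the graph of the mapping in Theorem 4.3, with $X=\mathbb R$ and $r=3$ or $r=2$, respectively. Take $F(x,y)=\{y\}$, $G(x,y)=\{x\}$ and $Z_+=\{0\}$. Then $V$ is that mapping, and Theorems 4.3 and 4.1 give the conclusions. □
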